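# The largest storage capacity of analog Hebbian networks with temporally fluctuating synaptic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether temporal fluctuations of the synapses can enlarge the storage capacity of a stochastic analog network with Hebbian couplings. The neurons have an even potential and nonzero additive white noise. The synapses carry independent Gaussian noise, white or coloured and of any intensity, and bounded positive pre- and postsynaptic gain fluctuations. Such networks have in general neither an energy nor an effective temperature. Taking the thermodynamic limit before the long-time limit, we say that a pattern is retrieved if the activity stays bounded, the overlap stays away from zero and the random errors of the cue are forgotten. We prove that retrieval is impossible above an explicit load $\alpha_*$, with $0.1379<\alpha_*<0.139$ (numerically $0.13822$). Neither stationarity nor replica symmetry is assumed. The constant is sharp: at almost every smaller load a suitable network retrieves under weak noise, when its neurons are released from the cue in batches and the potential is adjusted during the release.

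## 1. Introduction

The replica symmetric theory of Amit, Gutfreund and Sompolinsky [2] gives the zero-temperature Hopfield model a storage capacity $\alpha_{\rm AGS}\approx0.137906$. Replica symmetry breaking is predicted to raise it to about $0.13819$ [4]. These calculations start from an energy function. For networks without one, the self-consistent signal-to-noise analysis (SCSNA) [3] supplies order parameter equations, under heuristic assumptions on the final state.

Ichiki and Shiino [1] applied the SCSNA and the cavity method to an analog network with white synaptic noise. They were motivated by a possibility suggested by stochastic resonance: fluctuating synapses might weaken the crosstalk of the uncondensed patterns and thereby raise the capacity. They argued that white noise acts through a self-consistent temperature, and found numerically that it lowers the capacity for a double-well potential. They left aside coloured noise, noise attached to the pre- or postsynaptic neuron, and noise correlated with the Hebb rule. For these kinds of noise there is in general no Gibbs description.

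The rigorous work on capacity known to us depends on the energy. It includes lower bounds for the existence of stable states near a pattern [5, 7], and lower bounds on the errors of such states [6]. The energy landscape has also been studied by random duality [8], and formulas for the free energy were obtained recently [9, 10]. On the heuristic side, transfer functions have been optimized in [11, 12]. The optima are non-monotonic, and non-monotonic neurons are found to store many more patterns [3, 13, 21]. None of these works bounds the retrieval dynamics of a network with fluctuating synapses.

This paper has two aims, within the class of networks and the notion of retrieval specified in section 2.

(i) We prove that no choice of potential and synaptic noise permits retrieval above a constant $\alpha_*$, which exceeds $\alpha_{\rm AGS}$ by less than one per cent. The class contains the model of [1] with its double-well potential, and versions of all three kinds of noise left aside there.

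(ii) We prove that $\alpha_*$ cannot be lowered. The construction uses weak noise, a gradual release of the cue and a potential that changes during the release.

The upper bound uses monotonicity in place of an energy. The Onsager reaction of a Hebbian network is a positive memory kernel, so each neuron responds monotonically to its past input. This makes possible a sliding argument in the spirit of [19], which pushes the noise-to-signal ratio to infinity.

Several tools are taken from earlier work. The single-neuron equation is the usual one of dynamical mean-field theory [13, 14], and we justify it by discretization as in [15]. The Gaussian contraction that produces our fixed points is the mechanism behind Bolthausen's iteration [18]. Local convexity at such fixed points has been used in other models, for example in [20].

The paper is organized as follows. Section 2 describes the model, states the results and derives the single-neuron equation. Section 3 solves a variational problem suggested by the SCSNA. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates $\alpha_*$, and section 7 concludes.

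## 2. Model and single-neuron formalism

### 2.1. The network and the main results

Let $\xi_i^\mu=\pm1$ be independent fair signs, with $i\le N$, $\mu\le p$ and $p/N\to\alpha>0$. We consider

$$\dot x_i=1_{\{t>\tau_i\}}\Big[-\phi_t'(x_i)+\sum_{j\ne i}J_{ij}(t)x_j+\eta_i(t)\Big],\qquad x_i(0)=\xi_i^1u_i, \tag{1}$$

$$J_{ij}(t)=a_i(t)\bar J_{ij}b_j(t)+\epsilon_{ij}(t),\qquad \bar J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu . \tag{2}$$

The following assumptions hold throughout. The families $\xi$, $\eta$, $\epsilon$, $(a,b)$, $u$ and $\tau$ are mutually independent, and no parameter depends on $N$.

- **Noise.** The $\eta_i$ are independent white noises of intensity $2D>0$. The $\epsilon_{ij}$ are centred Gaussian processes, independent for different ordered pairs, with covariance $N^{-1}[2\tilde D\delta(t-t')+k(t,t')]$. Here $\tilde D\ge0$, the kernel $k$ is any continuous covariance, and the white part is read in the Itô sense.
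- **Gains.** The pairs $(a_i,b_i)$ are i.i.d. continuous processes with values in $[1/C,C]^2$. They may be deterministic, for instance periodic.
- **Potential.** The function $\phi_t$ is even and $C^2$, and changes at only finitely many times. It satisfies $-C\le\phi_t''\le C(1+|\phi_t'|)$ and $|\phi_t''-\phi_0''|\le C$.
- **Cue.** The $u_i\in\{u_0,-u_0\}$ are i.i.d., with $u_0>0$ and error probability $P(u_i=-u_0)\in(0,\frac12)$. The release times $\tau_i\ge0$ are i.i.d. and bounded.

The model of [1] has $a=b=1$, $k=0$, $\tau=0$ and a fixed potential.

Define

$$m(t)=\lim_{N\to\infty}\frac1N\sum_i\xi_i^1x_i(t),\qquad \hat q(t)=\lim_{N\to\infty}\frac1N\sum_ix_i(t)^2 .$$

Let $m^+(t)$ and $m^-(t)$ be the limiting averages of $\xi_i^1x_i(t)$ over the neurons whose cue was right and wrong, respectively. These limits exist in probability by proposition 1 below. We say that the network **retrieves** if

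$$\sup_t\hat q(t)<\infty,\qquad \liminf_{t\to\infty}m(t)>0,\qquad \lim_{t\to\infty}\big(m^+(t)-m^-(t)\big)=0. \tag{3}$$

The last condition says that neurons which started wrong eventually do as well as those which started right. It separates error correction from mere remanence of the cue. Oscillation, chaos and ageing are all allowed.

Let $Z$ denote a standard normal variable. Put

$$A(y)=\sup_F\frac{\big(E[F(y+Z)(y^{-1}-Z)]\big)_+^2}{E\,F(y+Z)^2},\qquad \alpha_*=\sup_{y>0}A(y), \tag{4}$$

where $F$ ranges over the nonzero, odd, nondecreasing functions with $EF(y+Z)^2<\infty$.

**Theorem 1.** *If $\alpha>\alpha_*$, no network satisfying the above assumptions retrieves.*

**Theorem 2.** *For almost every $\alpha\in(0,\alpha_*)$ there are potentials $\phi_t$, laws of $u$ and $\tau$, and $\delta>0$ with the following property. The network retrieves whenever $D$, $\tilde D$, $k(t,t)^{1/2}$, $|a(t)-1|$ and $|b(t)-1|$ are at most $\delta$ at all times. The potential does not change after the last release.*

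Thus $\alpha_*$ is exactly the supremum of the loads at which some network of the class retrieves.

### 2.2. The thermodynamic limit

Since $\phi_t$ is even, the substitution $x_i\to\xi_i^1x_i$ lets us assume $\xi_i^1=1$. Then

$$\bar J=N^{-1}\mathbf 1\mathbf 1^T+\Xi^T\Xi-p/N,$$

where the $(p-1)\times N$ matrix $\Xi$ has independent entries $\pm N^{-1/2}$.

Take a probability space carrying one copy of the *marks* $(u,\tau,a,b)$, a Brownian motion $B$ and an infinite sequence of standard normal variables, all independent. Let $\mathcal H$ be its separable $L^2$ space, and let $\mathcal G$ be the closed linear span of the normal sequence. Write $k(t,t')=\langle k_t,k_{t'}\rangle$ in a separable Hilbert space $\mathcal K$. Fix linear isometries

$$W:\mathcal H\to\mathcal G,\qquad V:\mathcal K\otimes\mathcal H\to\mathcal G$$

with orthogonal ranges. Define bounded operators on $\mathcal H$ by

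$$M=\sqrt\alpha+W,\qquad \mathcal Js=Es+MM^*s-\alpha s .$$

The limit of (1) will be

$$dx=1_{\{t>\tau\}}\Big\{\big[-\phi_t'(x)+a\mathcal J(bx)+V(k_t\otimes x)\big]dt+\sqrt{2T}\,dB\Big\},\qquad x(0)=u, \tag{5}$$

where $T(t)=D+\tilde D\|x(t)\|^2$.

We record an invariance property. Let $\mathcal E$ be generated by some of the marks and some increments of $B$. Consider the smallest $\sigma$-field that contains $\mathcal E$, makes the range of $V$ measurable, and has a $W$-invariant $L^2$ space. Call this space $\mathcal H(\mathcal E)$. If $d\perp\mathcal H(\mathcal E)$, then $Wd$ is independent of this $\sigma$-field. Hence $\mathcal H(\mathcal E)$ is also invariant under $W^*$ and $\mathcal J$. In particular, when $\phi_t'$ is Lipschitz, Picard iteration gives a unique solution of (5), and this solution is adapted.

**Proposition 1.** *Equation (5) has a solution, continuous in $\mathcal H$, such that the site averages of $x_i(t)$, $u_ix_i(t)$ and $x_i(t)^2$ converge in probability to the corresponding expectations. Put $s=bx$ and $\mu(t)=Es(t)$. Then $\mu(t)\ge m(t)/C\ge0$, and there is a deterministic, locally bounded kernel $K\ge0$ such that*

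$$\sqrt\alpha\,W^*s(t)=\int_0^tK(t,t')s(t')\,dt'\qquad\text{for almost every }t. \tag{6}$$

We use the following state evolution theorem. Consider a fixed finite recursion made of coordinatewise, uniformly Lipschitz maps, which may depend on i.i.d. bounded marks and Gaussian inputs, and of products with independent matrices and their transposes. The matrices have dimensions proportional to $N$ and i.i.d. centred sub-Gaussian entries of variance $1/N$. Then empirical averages of pseudo-Lipschitz functions of the iterates converge in probability. The limit is computed by replacing each product $Qv$ with

$$g_Q(v)+\lambda_Q\sum_w w\,E\frac{\partial v}{\partial g_{Q^T}(w)} . \tag{7}$$

Here $\lambda_Q=\lim\dim(v)/N$, and the sum runs over the earlier products $Q^Tw$. The family $g_Q$ is centred Gaussian with covariance $\lambda_QE[vv']$. Different families, including $g_Q$ and $g_{Q^T}$, are independent of each other and of the inputs. The Gaussian case is [16, theorem 2.10 and appendix F]. The general case follows from the universality result [17, theorem 2.2], applied to one symmetric matrix containing the given ones as blocks.

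*Proof of proposition 1.* Fix a finite time interval. For the finite network, $\|\cdot\|$ denotes the Euclidean norm divided by $\sqrt N$.

*Step 1: the discrete recursion.* Suppose first that $\phi_t'$ is Lipschitz. The white noises at site $i$ combine into $\sqrt{2T_i}\,dB_i$, with independent Brownian motions $B_i$ and $T_i=D+\tilde DN^{-1}\sum_{j\ne i}x_j^2$. Apply (7) to the Euler scheme with step $\Delta$, replacing the scalar averages successively by their limits.

Let $z_n$ be the Gaussian part of $\Xi^T(\Xi s_n)$. Put

$$R_{nl}=E\,\frac{\partial s_n}{\partial z_l},\qquad G=(1-R)^{-1},\qquad \hat s=\sqrt\alpha\,Gs .$$

The matrix $R$ is strictly lower triangular. By (7), $\Xi s$ becomes $G\,g_\Xi(s)$. Hence $\Xi^T\Xi s_n$ becomes $z_n+\sqrt\alpha\,\hat s_n$, with $Ez_nz_l=\langle\hat s_n,\hat s_l\rangle$. We may therefore realize $z_n$ as $W\hat s_n$, and the coloured noise input as $\zeta_n=V(k_{n\Delta}\otimes x_n)$.

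Gaussian integration by parts gives

$$W^*s_n=\sum_{l<n}R_{nl}\hat s_l=\hat s_n-\sqrt\alpha\,s_n .$$

Thus $\hat s_n=M^*s_n$, and the limit is exactly the Euler scheme of (5). After release it reads

$$x_{n+1}=x_n-\Delta\phi_{n\Delta}'(x_n)+\Delta a_n\Big(\mu_n+z_n+\alpha\sum_{l<n}G_{nl}b_lx_l\Big)+\Delta\zeta_n+\sqrt{2T_n}\,(B_{n+1}-B_n). \tag{8}$$

*Step 2: positivity.* For small $\Delta$ the map $x\mapsto x-\Delta\phi_t'(x)$ is increasing. Induction in (8) shows that $R$ and $G$ have nonnegative entries. It also shows that, given $(a,b,\tau)$, the state $x_n$ is an odd nondecreasing function of $u$, the fields $\mu_l+z_l$ and the noises. The cue $u$ stochastically dominates a symmetric variable. So if $\mu_l\ge0$ for $l<n$, then $E[x_n\mid a,b,\tau]\ge0$, and hence $\mu_n\ge Ex_n/C\ge0$.

To bound $G$, suppose that $\sum_lR_{jl}e^{-\omega(j-l)\Delta}\le\frac12$ for $j\le n$. The same weighted row sums of $G-1$ are then at most $1$. Differentiate (8) and use only $\phi_t''\ge-C$. For large $\omega$ and $j\le n+1$ we obtain two bounds:

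- the derivative of $x_j$ in the direction $(e^{\omega l\Delta})_l$ of $z$ is at most $C'e^{\omega j\Delta}/(\omega-C')$;
- $\partial x_j/\partial z_l\le C'\Delta e^{\omega(j-l)\Delta}$.

The first closes the induction. The second, with $G-1=GR$, gives $G_{nl}\le C''\Delta$ for $l<n$ on our time interval.

*Step 3: removal of the time step.* The Euler iterates converge in $\mathcal H$, uniformly in time, as $\Delta\to0$. Their squares, and the squares of their fields, are therefore uniformly integrable.

For finite $N$, restrict to the event that $\|\bar J\|_{\rm op}^2+\int\|\epsilon^{\rm col}(t)\|_{\rm op}^2dt\le L$, where $\epsilon^{\rm col}$ is the coloured part of the noise. Its probability is close to one for large $L$, uniformly in $N$. The coefficients $\sqrt{T_i}$ are Lipschitz in $\|\cdot\|$. Gronwall's inequality therefore bounds the mean square error of the scheme by that of its residual.

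The residual vanishes when $N\to\infty$ and then $\Delta\to0$. Indeed, the increments of the scheme are $O(\sqrt\Delta)$. The increments of $\epsilon^{\rm col}$ are small in mean square operator norm, by continuity of $k$. The remaining terms are vectors of the scheme multiplied by increments of $a$, $b$ or $1_{\{t>\tau\}}$, and they vanish by uniform integrability. A weak-$*$ limit of $\alpha G_{nl}/\Delta$ gives $K$.

*Step 4: general potentials.* Put $\psi(x)=\phi_0'(x)+Cx$. This function is odd and nondecreasing, and $\phi_t'-\psi$ is Lipschitz. Replace $\psi$ by its Yosida approximation $\psi_\lambda=\psi\circ(1+\lambda\psi)^{-1}$. It is Lipschitz and satisfies $0\le\psi_\lambda'\le C'(1+|x|+|\psi_\lambda|)$. Let $x^\lambda$ be the resulting solution.

Apply Itô's formula first to $\|x^\lambda\|^4$ and then to the site average of $\int_0^{x^\lambda}\psi_\lambda$. This bounds $E\int\|1_{\{t>\tau\}}\psi_\lambda(x^\lambda)\|^2dt$ uniformly in $\lambda$ and $N$, and the same bound holds for (5). Moreover,

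$$(x-x')\big(\psi_\lambda(x)-\psi_{\lambda'}(x')\big)\ge-(\lambda+\lambda')\big(\psi_\lambda(x)^2+\psi_{\lambda'}(x')^2\big).$$

Gronwall's inequality gives $E\|x^\lambda-x^{\lambda'}\|^2\le C'(\lambda+\lambda')$ in both settings. After release, $\psi_\lambda(x^\lambda)\to\psi(x)$ in measure and weakly in $L^2$, so the limits solve (1) and (5). The bounds of step 2 do not depend on $\lambda$ and pass to the limit. ∎

Put $z(t)=WM^*s(t)$ and $\zeta(t)=V(k_t\otimes x(t))$. These centred Gaussian processes are independent of each other, of $B$ and of the marks. Keep $K$, $T$ and $\zeta$ fixed, and let $X_t[v,h]$ be the pathwise solution of

$$dX=1_{\{t>\tau\}}\Big\{\Big[-\phi_t'(X)+ah+a\int_0^tK(t,t')b(t')X_{t'}\,dt'+\zeta\Big]dt+\sqrt{2T}\,dB\Big\},\qquad X_0=v. \tag{9}$$

By (6), $x(t)=X_t[u,\mu+z]$. The field consists of a signal $\mu$ and a crosstalk $z$.

The difference of two solutions of (9) obeys a linear equation with a nonnegative memory kernel. Hence $X$ is strictly increasing in $v$, nondecreasing in $h$, and continuous in both. Two solutions that are ordered on $[0,t_0]$ and have the same input afterwards remain ordered. Finally, $X$ changes sign when $v$, $h$, $\zeta$ and $B$ all do.

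## 3. Signal-to-noise analysis and the optimal transfer function

The SCSNA equations of [1] have the form

$$m=EF(m+\sigma Z),\qquad \chi=EF'(m+\sigma Z),\qquad \sigma^2(1-\chi)^2=\alpha\,EF(m+\sigma Z)^2 .$$

Put $y=m/\sigma$ and rescale the argument of $F$. For $\chi<1$ the load $\alpha$ then becomes the quotient in (4). This explains the definition of $\alpha_*$, but we shall not assume that these equations hold.

Let $\gamma$ be the standard normal density. For $y>0$ put

$$S(h)=\tanh(yh),\qquad g(h)=(y+y^{-1})S(h)-h,\qquad \varrho(h)=\gamma(h-y)+\gamma(h+y).$$

The function $g$ is a slanted sigmoid of the kind found in [11]. For odd $F$,

$$E[F(y+Z)(y^{-1}-Z)]=\int_0^\infty Fg\varrho,\qquad EF(y+Z)^2=\int_0^\infty F^2\varrho . \tag{10}$$

For the sign function the first integral equals

$$c_0(y)=\frac{\operatorname{erf}(y/\sqrt2)}{y}-2\gamma(y)=2\gamma(y)\sum_{n\ge1}\frac{y^{2n}}{(2n+1)!!}>0,$$

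and $\alpha_{\rm AGS}=\max_y c_0(y)^2$.

**Lemma 1.** *In the interval on which $g$ increases there is a unique $h_0>0$ with $\int_{h_0}^\infty(g-g(h_0))\varrho=0$. Let $F_y$ equal $g$ on $[-h_0,h_0]$ and $\pm g(h_0)$ on either side. Write $F$ and $F'$ for $F_y(y+Z)$ and $F_y'(y+Z)$. Then:*

(a) $A(y)=EF^2=y^{-1}EF-EF'$.

(b) *The function $A$ is smooth, tends to zero at $0$ and at $\infty$, and satisfies $\frac y2A'(y)=EF'^2-A(y)$.*

(c) *With $\mathbf v=(1,Z+F)^T$, the matrix $E[F'\mathbf v\mathbf v^T]$ has norm $EF'+EF'^2$.*

*Proof.* The function $g$ is concave on $(0,\infty)$, with $g'=y^2-(1+y^2)S^2$. The integral $\int_h^\infty(g-g(h))\varrho$ equals $c_0>0$ at $h=0$. It decreases strictly while $g'>0$, and is negative at the maximum of $g$. This gives $h_0$, which is smooth in $y$ by the implicit function theorem.

The integral $\int_h^\infty(g-F_y)\varrho$ vanishes for $0\le h\le h_0$. It is nonpositive for $h>h_0$, because there $g-F_y$ is first positive and then negative. Every nonnegative nondecreasing $f$ on $(0,\infty)$ is a mixture of indicators of half-lines. Hence $\int fg\varrho\le\int fF_y\varrho$, with equality for $f=F_y$. Now (10) and the Cauchy–Schwarz inequality give (a).

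The limits in (b) follow from $A\le y^{-2}$ and $A\le(\max_{h>0} g)^2$, where

$$\max_{h>0} g=\sqrt{1+y^2}-y^{-1}\operatorname{arsinh}y .$$

Since $F_y'$ is even and $\gamma(h-y)-\gamma(h+y)=S\varrho$, we have the Nishimori-type identity $E[F'S]=E[F'S^2]$. Where $F'\ne0$ we have $F'=g'$ and

$$\mathbf v=S\,(1,y^{-1})^T+(1-S)\,(1,-y)^T . \tag{11}$$

Consequently $E[F'(Z+F)]=-EF'^2/y$.

Now $A(y)$ is the maximum of $2y^{-1}Ef-2E[fZ]-Ef^2$ over odd nondecreasing $f$, evaluated at $y+Z$. The maximum is attained at $F_y$. Differentiating with the maximizer held fixed gives

$$A'=-2A/y-2E[F'(Z+F)],$$

which proves (b).

The two constant vectors in (11) are orthogonal, and $E[F'S(1-S)]=0$. The eigenvalues of the matrix in (c) are therefore

$$(1+y^{-2})E[F'S^2]=EF'-y^{-2}EF'^2,\qquad (1+y^2)E[F'(1-S^2)]=EF'+EF'^2 .\qquad∎$$

The inequality $EF'^2<A(y)$ is the de Almeida–Thouless condition for this solution of the SCSNA. By (b), it holds exactly where $A'<0$, and it becomes an equality at the load $\alpha_*$.

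The upper bound needs test functions that satisfy such a condition for every $y$. We obtain them by duality. For $\beta>0$, let $\mathcal C_\beta\subset L^2(\gamma)$ be the closed convex cone of nondecreasing functions $f$ such that

$$f(h-\beta^{-1})+f(-h-\beta^{-1})\le0\qquad\text{for almost every }h .$$

These cones decrease as $\beta$ increases. Let

$$\mathcal U=\{U\in L^2(\gamma):\ EU(Z)^2\le\alpha_*,\ EU'(Z)^2\le\alpha_*\}.$$

**Lemma 2.** *For every $\beta>0$ there is $U\in\mathcal U$ such that*

$$E[f(Z)(U(Z)+Z)]\ge\beta\,Ef(Z)\qquad\text{for all }f\in\mathcal C_\beta . \tag{12}$$

*Proof.* Put $\ell_\beta(f)=E[f(Z)(\beta-Z)]$. We first show that

$$\ell_\beta(f)\le\sqrt{\alpha_*}\,\|f\|\qquad(f\in\mathcal C_\beta). \tag{13}$$

Write $y=1/\beta$, $h=y+Z$, $f(Z)=F(h)$ and $h_1=y+y^{-1}$. Then $\ell_\beta(f)=E[F(h)(h_1-h)]$. If $F(h_1)<0$, monotonicity gives $\ell_\beta(f)\le F(h_1)/y<0$. Otherwise put $F^o(h)=F_+(h)-F_+(-h)$. This function is odd and nondecreasing. It satisfies $|F^o|\le|F|$ and $F^o\ge F$, with equality on $[h_1,\infty)$. Replacing $F$ by $F^o$ can only increase $\ell_\beta$ and decrease the norm. Thus (13) follows from (4).

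Let $f_n$ be the coefficients of $f$ in the orthonormal Hermite basis. For $0<\rho\le1$ put $P_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}\,Z)$. This function belongs to $\mathcal C_{\rho\beta}$ and has coefficients $\rho^nf_n$. In particular $\ell_{\rho\beta}(P_\rho f)=\rho\,\ell_\beta(f)$. Applying (13) to it gives

$$\ell_\beta(f)_+^2\le\alpha_*\sum_{n\ge0}f_n^2\rho^{2n-2}.$$

For $\theta\in[0,1)$, set $\rho^2=e^{-\theta t}$ and integrate against $e^{-t}dt$ over $t>0$. We obtain

$$\ell_\beta(f)_+^2\le\alpha_*\langle f,U^\theta\rangle,\qquad\text{where }U^\theta_n=\frac{f_n}{1+\theta(n-1)} . \tag{14}$$

Suppose that $\ell_\beta(f)>0$. Then $f_0>0$, because $f_1\ge0$. If $\|f'\|\le\|f\|$, take $\theta=0$. Otherwise consider

$$\|(U^\theta)'\|^2-\|U^\theta\|^2=\sum_n(n-1)(U^\theta_n)^2 .$$

This is continuous on $(0,1)$, positive for small $\theta$, and tends to $-\infty$ as $\theta\to1$. Take $\theta$ to be one of its zeros. In both cases $\|(U^\theta)'\|\le\|U^\theta\|$ and $\langle f,U^\theta\rangle=\|U^\theta\|^2$. Hence $U=\sqrt{\alpha_*}\,U^\theta/\|U^\theta\|$ lies in $\mathcal U$, and $\langle f,U\rangle\ge\ell_\beta(f)$ by (14). If $\ell_\beta(f)\le0$, then $U=0$ has the same property.

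It remains to find one $U$ that serves for all $f$. If there were none, the weakly compact convex set $\mathcal U+Z-\beta$ would be disjoint from the dual cone of $\mathcal C_\beta$. Strict separation would give $f\in\mathcal C_\beta$ with $\langle f,U\rangle<\ell_\beta(f)$ for every $U\in\mathcal U$. We have just excluded this. ∎

## 4. Absence of retrieval above $\alpha_*$

Throughout this section we assume (3). By proposition 1, $\|s(t)\|$ is bounded and $\liminf\mu(t)>0$.

For a unit vector $e\in\mathcal H$, the variable $Z=We$ is standard normal. The component of the crosstalk along $Z$ is

$$\nu(t)=E[z(t)Z]=\langle Me,s(t)\rangle .$$

Define $f_t\in L^2(\gamma)$ by $f_t(Z)=E[s(t)\mid Z]$. This function plays the part of the transfer function in the TAP equation.

**Lemma 3.** *Let $\beta>0$, and suppose that $\nu(t)\ge\beta\mu(t)$ for all $t\ge t_0$. Then every weak limit point of $f_t$, as $t\to\infty$, belongs to $\mathcal C_\beta$.*

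*Proof.* Write $z=\nu Z+z^\perp$, with $z^\perp$ independent of $Z$. For $\theta\in[0,1]$ put

$$h^\theta=z^\perp+(1-\theta1_{[0,t_0]})(\mu+\nu Z).$$

Thus $h^0$ is the true field. We claim that

$$X_t[0,h^1]-x(t)\to0\qquad\text{in probability.} \tag{15}$$

Let $Y_t^\theta=X_t[u_0,h^\theta]-X_t[-u_0,h^\theta]\ge0$. Since $u$ is independent of the other inputs of (9),

$$EY_t^0=m^+(t)-m^-(t)\to0 .$$

Changing $h^0$ to $h^\theta$ is the same as shifting $B$ by $\int a(h^\theta-h^0)/\sqrt{2T}\,dt$. The integrand is independent of $B$ and supported in $[0,t_0]$, and $T\ge D>0$. By the Cameron–Martin theorem the shifted law is absolutely continuous. Hence $Y_t^\theta\to0$ in probability for each $\theta$.

On $[0,t_0]$ the solutions started from $-u_0$, $0$ and $u_0$ are strictly ordered, and they are jointly continuous in $(t,\theta)$. So, with probability tending to one as $n\to\infty$,

$$X[-u_0,h^{j/n}]\le X[0,h^{(j+1)/n}]\le X[u_0,h^{j/n}]\quad\text{on }[0,t_0],\qquad 0\le j<n .$$

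The inputs agree after $t_0$, so these inequalities persist for all time. On this event

$$|X_t[0,h^1]-x(t)|\le Y^0_t+\sum_{j<n}Y_t^{j/n}.$$

Letting $t\to\infty$ and then $n\to\infty$ proves (15).

The variables $X_t[\pm u_0,h^0]$ are bounded in $L^2$, because both values of $u$ have positive probability. On $\{|Z|\le L\}$ the Cameron–Martin density has all moments. Hölder's inequality and monotonicity then bound $X_t[0,h^1]1_{\{|Z|\le L\}}$ in $L^{3/2}$. Together with (15), this shows that $f_t-\tilde f_t\to0$ locally in $L^1$, where

$$\tilde f_t(w)=E\Big[b(t)\,X_t\big[0,\ z^\perp+1_{(t_0,\infty)}(\mu+\nu w)\big]\Big].$$

The function $\tilde f_t$ is nondecreasing, since $\nu\ge0$ after $t_0$. By the oddness of (9) and the symmetry of $(z^\perp,\zeta,B)$, the number $-\tilde f_t(-h-\beta^{-1})$ is given by the same formula with $\mu+\nu w$ replaced by $-\mu+\nu(h+\beta^{-1})$. By hypothesis,

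$$-\mu+\nu(h+\beta^{-1})\ge\mu+\nu(h-\beta^{-1})\qquad\text{after }t_0 .$$

Hence $\tilde f_t(h-\beta^{-1})+\tilde f_t(-h-\beta^{-1})\le0$. This inequality and monotonicity both pass to weak limits. ∎

*Proof of theorem 1.* Suppose that $\alpha>\alpha_*$ and that (3) holds. Put $\varepsilon=(\sqrt\alpha-\sqrt{\alpha_*})/3$.

For unit vectors $e,e'$, the Hermite expansion and the inequality $1-\rho^n\le n(1-\rho)$ give

$$\|U(We)-U(We')\|^2\le EU'(Z)^2\,\|e-e'\|^2 . \tag{16}$$

For $U\in\mathcal U$, let $\kappa$ be the positive number with $E(U(Z)+\kappa)^2=\alpha$. The triangle inequality gives $\kappa\ge3\varepsilon$. By (16), the map $e\mapsto(U(We)+\kappa)/\sqrt\alpha$ is a contraction of the unit sphere of $\mathcal H$, with ratio at most $\sqrt{\alpha_*/\alpha}$. Its fixed point $e_U$ depends continuously on $U\in L^2(\gamma)$. With $Z=We_U$ it satisfies

$$Me_U=U(Z)+\kappa+Z . \tag{17}$$

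Consider the asymptotic noise-to-signal ratio in this direction,

$$\Theta(U)=\liminf_{t\to\infty}\frac{\langle Me_U,s(t)\rangle}{\mu(t)} .$$

Since $\|s(t)\|/\mu(t)$ is eventually bounded, $\Theta$ is bounded and continuous on $\mathcal U$. For $U=0$ we have $e_U=1$. Then (6), $K\ge0$ and $\mu\ge0$ give $\Theta(0)\ge\sqrt\alpha$.

Let $U_0=0$. For $n\ge1$, let $U_n$ be given by lemma 2 with $\beta=n\varepsilon$. We prove by induction that

$$\Theta(U_n)\ge(n+2)\varepsilon . \tag{18}$$

This holds for $n=0$. Let $U$ lie on the segment from $U_n$ to $U_{n+1}$. Since the cones decrease, (12) gives

$$E[f(U+Z)]\ge n\varepsilon\,Ef\qquad\text{for all }f\in\mathcal C_{(n+1)\varepsilon}\text{ with }Ef\ge0 .$$

When $n=0$ we use here that $E[fZ]\ge0$ for nondecreasing $f$.

Suppose that $\Theta(U)>(n+1)\varepsilon$. Choose times that realize the lower limit and along which $f_t$ converges weakly to some $f$. Lemma 3 gives $f\in\mathcal C_{(n+1)\varepsilon}$, and $Ef>0$ because $\liminf\mu>0$. By (17),

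$$\Theta(U)=\frac{E[f(U+\kappa+Z)]}{Ef}\ge n\varepsilon+\kappa\ge(n+3)\varepsilon .$$

Thus, on the segment, $\Theta$ takes no value in the interval $((n+1)\varepsilon,(n+3)\varepsilon)$. It is continuous, and by (18) it starts above $(n+1)\varepsilon$. Hence $\Theta(U_{n+1})\ge(n+3)\varepsilon$, which completes the induction.

But (18) for all $n$ contradicts the boundedness of $\Theta$. ∎

## 5. Retrieval below $\alpha_*$

### 5.1. A path of fixed points from the cue to the memory

By Sard's theorem, almost every $\alpha\in(0,\alpha_*)$ is a regular value of $A$. Fix such an $\alpha$. At the largest solution $y_0$ of $A(y)=\alpha$ we have $A'(y_0)<0$.

There are then $y>0$ and a smooth odd function $f$, with $f'$ uniformly continuous and bounded between two positive constants, such that

$$Ef^2=\alpha,\qquad Ef=y(\alpha+v),\qquad EF\text{-stability: }\ Ef'^2<\alpha,\quad \big\|E[f'\mathbf v\mathbf v^T]\big\|<\alpha+v . \tag{19}$$

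Here $f$ and $f'$ are evaluated at $y+Z$, $v=Ef'$ and $\mathbf v=(1,Z+f)^T$. The label only marks the two strict inequalities as the stability conditions.

To see this, note that $F_{y_0}$ satisfies (19) by lemma 1. For $y$ near $y_0$, convolve $F_y$ with a centred Gaussian of width $\varepsilon$ and add $\varepsilon h$. The quotient in (4) for this function is continuous in $y$, and tends to $A(y)$ locally uniformly as $\varepsilon\to0$. It therefore equals $\alpha$ at some $y_\varepsilon\to y_0$. Multiplying the function by a constant that tends to one gives the two equalities in (19). The strict inequalities persist by dominated convergence.

From (19), $y\alpha<Ef\le\sqrt\alpha$. We may thus choose the cue with

$$u_0=\sqrt\alpha,\qquad Eu=\alpha y .$$

Its error probability is $(1-y\sqrt\alpha)/2$.

Add to the marks an independent variable $\vartheta$, uniform on $[0,1]$. For $\pi\in[0,1]$, let $I_\pi=1_{\{\vartheta\le\pi\}}$ indicate the released neurons. Define a unit vector $e_\pi$ and a state $x_\pi=\sqrt\alpha\,e_\pi$ by

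$$x_\pi=I_\pi f(y+We_\pi)+(1-I_\pi)u .$$

By (16) and (19), this is the fixed point equation of a contraction of the unit sphere, with a ratio that is uniform in $\pi$. So the solution is unique, $x_0=u$, and

$$\|x_\pi-x_{\pi'}\|\le C|\pi-\pi'|^{1/2}.$$

Put $Z=We_\pi$ and $\sigma=\alpha+\pi v$. Gaussian integration by parts gives $M^*x_\pi=\sigma e_\pi$. The choice of the cue gives $Ex_\pi=\sigma y$. Hence

$$\mathcal Jx_\pi=\sigma(y+Z)+\pi v\,x_\pi .$$

Define an even potential $\Phi_\pi$ by

$$\Phi_\pi'(x)=\pi v\,x+(\alpha+\pi v)f^{-1}(x).$$

Then the released neurons are at rest:

$$I_\pi\big(\mathcal Jx_\pi-\Phi_\pi'(x_\pi)\big)=0 . \tag{20}$$

### 5.2. Stability along the path

**Lemma 4.** *There are $r,\lambda>0$, independent of $\pi$, with the following property. If $x$ and $x'$ lie within distance $r$ of $x_\pi$, and $d=x-x'$ satisfies $d=I_\pi d$, then*

$$\langle d,\ \Phi_\pi'(x)-\Phi_\pi'(x')-\mathcal Jd\rangle\ge\lambda\|d\|^2 .$$

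*Proof.* Let $\Pi$ be the orthogonal projection onto $W(e_\pi^\perp)$. Put $\Gamma=\pi v+\eta$, with a small $\eta>0$ to be chosen. The component of $M^*d$ along $e_\pi$ is $\langle Z+x_\pi,d\rangle$. Its orthogonal component has norm at most $\sqrt\alpha\|d\|+\|\Pi d\|$. Therefore

$$\langle d,\mathcal Jd\rangle\le\Gamma\|d\|^2+\langle1,d\rangle^2+\langle Z+x_\pi,d\rangle^2+(1+\alpha/\Gamma)\|\Pi d\|^2 .$$

The last three terms add up to $\|L^*d\|^2$, where $L:\mathbb R^2\oplus W(e_\pi^\perp)\to\mathcal H$ is defined by

$$L(c_1,c_2,Z')=c_1+c_2(Z+x_\pi)+(1+\alpha/\Gamma)^{1/2}Z' .$$

Put

$$H=\int_0^1\Phi_\pi''(x'+\theta d)\,d\theta,\qquad w=\frac{I_\pi}{H-\Gamma-\lambda}.$$

Since $H\ge\pi v+\alpha/\sup f'$, the weight $w$ is nonnegative and bounded for small $\eta$ and $\lambda$. It suffices to prove $\|L^*wL\|\le1$, because this implies $\|L^*d\|^2\le E[(H-\Gamma-\lambda)d^2]$.

First take $x=x'=x_\pi$ and $\lambda=0$. The weight is then $w_0=I_\pi f'/(\sigma-\eta f')$. Every $Z'\in W(e_\pi^\perp)$ is centred and independent of $(Z,\vartheta,u)$. Hence $L^*w_0L$ is block diagonal.

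Its first block is $\pi E[f'\mathbf v\mathbf v^T/(\sigma-\eta f')]$. We have $\pi/\sigma\le1/(\alpha+v)$. By (19), the norm of this block is less than one for small $\eta$, uniformly in $\pi$.

Its second block is the scalar

$$\frac{\sigma+\eta}{\pi v+\eta}\,\pi E\frac{f'}{\sigma-\eta f'}=1-\frac{\eta(\alpha-\pi Ef'^2)/\sigma+O(\eta^2)}{\pi v+\eta}.$$

By (19), this too is less than one, uniformly in $\pi$, for a sufficiently small $\eta$. Fix such an $\eta$.

The functions $\Phi_\pi''$ are uniformly equicontinuous. Hence $\|w-w_0\|\to0$ as $r,\lambda\to0$, uniformly in $\pi$, $x$ and $x'$. The operator $L$ maps the unit ball into a bounded subset of $L^4$, also uniformly in $\pi$. It follows that $\|L^*(w-w_0)L\|\to0$, which proves the lemma. ∎

*Proof of theorem 2.* Decrease $r$ so that $r<Ex_1$. Choose $n$ so large that $\|x_{j/n}-x_{(j-1)/n}\|\le r/4$ for $1\le j\le n$. Stage $j$ begins at time $(j-1)t_1$, with $t_1$ to be chosen. At that time we release the neurons with $(j-1)/n<\vartheta\le j/n$ and set $\phi_t=\Phi_{j/n}$. Stage $n$ lasts forever.

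The gains and the coloured noise change the drift of (5) by a linear operator of norm at most $C\delta$. During stage $j$, the difference $x-x_{j/n}$ vanishes on the neurons that are still held. As long as its norm is at most $r$, Itô's formula, (20) and lemma 4 give

$$\frac d{dt}\|x-x_{j/n}\|^2\le-2\lambda\|x-x_{j/n}\|^2+C\delta . \tag{21}$$

Take $\delta$ small and $t_1$ large. A stage that starts within $r/2$ of $x_{j/n}$ then stays within $r/2$, and is within $r/4$ after time $t_1$. Since $x(0)=x_0$, induction shows that $x(t)$ stays within $r/2$ of $x_1$ throughout the last stage. This proves the first two conditions in (3).

Let $x'$ solve the same equation in the last stage, starting from $x_1$. Let $\mathcal E$ be generated by $a$, $b$ and $B$. Iterating the contraction for $\pi=1$ from the constant $1$ shows that $x_1\in\mathcal H(\mathcal E)$. By the invariance property of section 2.2, $x'(t)\in\mathcal H(\mathcal E)$ for all later $t$. In particular, $x'(t)$ is independent of $u$.

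By (21), $x'$ also stays within $r/2$ of $x_1$. The two noise intensities satisfy $|\sqrt T-\sqrt{T'}|^2\le\tilde D\|x-x'\|^2$. Lemma 4 therefore gives

$$\frac d{dt}\|x-x'\|^2\le(-2\lambda+C\delta)\|x-x'\|^2 .$$

For small $\delta$ we conclude that $|m^+(t)-m^-(t)|\le C\|x(t)-x'(t)\|$ tends to zero exponentially. ∎

## 6. Numerical value of the capacity

The sign function in (4) gives $\alpha_*\ge\alpha_{\rm AGS}>0.1379$. An upper bound can be checked by hand.

Put $c=g(h_0)$ and $Q(h)=\int_h^\infty\varrho$. The proof of lemma 1 shows that $\int_0^\infty F_y\varrho=c_0$. Hence $A\le c\,c_0$, and $g(h)Q(h)\le c_0$ for $0\le h\le h_0$. Consequently, for any $h>0$,

$$g(h)Q(h)>c_0\quad\Longrightarrow\quad h_0\le h\ \text{ and }\ A\le c_0^2/Q(h). \tag{22}$$

From $c_0'=2y\gamma(y)-c_0/y$ and the series for $c_0$, the function $c_0$ increases up to its unique maximum at $y\approx2.137$. For $y\le1$ we have

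$$A\le c_0\max_{h>0} g\le0.199\times0.533<0.11 .$$

For $y\ge1$, both $g(h)$ and $Q(h)$ increase with $y$. So (22) need only be checked with values at the ends of the following intervals.

| $y$ | $h$ | $g(h)\ge$ | $Q(h)\ge$ | $c_0\le$ | $A\le$ |
|---|---|---|---|---|---|
| $[1,1.4]$ | 0.60 | 0.474 | 0.710 | 0.3000 | 0.127 |
| $[1.4,1.7]$ | 0.30 | 0.539 | 0.908 | 0.3480 | 0.134 |
| $[1.7,1.9]$ | 0.14 | 0.394 | 0.973 | 0.3650 | 0.137 |
| $[1.9,\infty)$ | 0.11 | 0.389 | 0.985 | 0.3714 | see below |

In the last row $h_0\le0.11$, and $\varrho$ increases on $[0,h_0]$. By concavity, $c-g(h)\le c(1-h/h_0)$ there. Hence $c-c_0\le c\,(1-Q(h_0))/2$, and

$$A\le0.3714^2/0.9925<0.139 .$$

We have proved that

$$0.1379<\alpha_*<0.139 .$$

Evaluating the formula of lemma 1 gives $\alpha_*\approx0.13822$, at $y\approx2.13$ and $h_0\approx0.083$. These further digits are numerical and are not used in any proof. The optimal transfer function is a steep ramp with flat shoulders. Near this load the cue of section 5 has about 10% errors. The replica symmetry breaking estimates of [4] lie between $\alpha_{\rm AGS}$ and this value.

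## 7. Concluding remarks

We have determined the supremum of the loads at which networks of the form (1), (2) can keep a pattern while correcting the errors of its cue. Noise may well help a particular network whose potential is poorly chosen. Within this class, however, no intensity, correlation time or periodic modulation carries the capacity beyond $\alpha_*$, and weak noise already allows loads arbitrarily close to $\alpha_*$. In this sense the enhancement by stochastic resonance considered in [1] cannot improve on the best weakly noisy network.

For the double-well potential of [1], boundedness of $\hat q$ follows from Itô's formula. Theorem 1 then says that for $\alpha>\alpha_*$, any $D>0$ and any $\tilde D$, either $\liminf m(t)=0$ or the errors of the cue are never forgotten.

The results have several limits. Theorem 1 does not exclude a remanent overlap that retains the errors of the cue, and it does not treat times that grow with $N$. We have not proved that $\alpha_*$ can be approached with a single fixed potential and a simultaneous release. Finally, the upper bound relies on a positive reaction kernel and a monotone neuron. It does not cover gains that change sign, correlations between $\epsilon_{ij}$ and $\epsilon_{ji}$, activity-dependent synapses or non-monotonic outputs. These remain possible ways to obtain a larger capacity from Hebbian couplings.
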